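# Near-Optimal Layouts for Lossless Tree Networks under Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tree networks with constant transport velocities and no damping. They supply $n$ consumers whose demands are independent stationary Jacobi processes with common parameters. Even under continuous demand updates, a quadratic tracking error remains. For arbitrary consumer positions in a metric space, we show that its infimum over all trees is $V\log(n/m)$, up to an additive constant that depends only on the demand parameters. Here $V$ is the variance of one demand, and $m$ is the largest number of consumers that can be visited within one mean reversion time. A single line with non-negative flows attains this value. For uniformly distributed consumers in a cube of dimension at least two, we also quantify the cost of limiting the network length or the delivery time.

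## 1. Introduction

Transport takes time, so a supply network has to be fed before the demand is known. Part of the resulting mismatch can be repaired on the way, because the flow can be redistributed at every junction. How much can be repaired depends on where the junctions are.

Inflow control for a transport equation with stochastic demand was studied by Göttlich, Korn and Lux [10]. Göttlich and Schillinger [11] extended it to tree networks with Jacobi demands. In their setting MS2 the distribution of a unit is fixed at injection, while in MS3 it is revised at each node. Their simulations suggest a *base error* which no update frequency can remove. They also point out that MS3 may produce negative distribution parameters. Later work treats nonlinear damping [12] and random velocities on a single arc [13]. In these articles the network is given.

Delayed allocation is also a classical topic in inventory theory. Eppen and Schrage [6] computed its benefit for one depot. The closest work to ours is that of Kumar, Schwarz and Ward [15], who did so along a fixed route, for normal demands and under an assumption that removes the sign constraints. The choice of a route is studied in [17] and, for fairness objectives, in [9]. Logarithmic losses for a prescribed sequence of customers are known from online allocation [2, 14]. Network layouts under fluctuating loads have been optimized with respect to dissipation [4]. To our knowledge, the tracking error has not been optimized over all trees.

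We ask how small the base error can be made by choosing the tree. We assume constant velocities, no damping, and independent stationary Jacobi demands with common parameters. Theorem 2.1 answers the question for every placement of the consumers, up to an additive constant and with all distribution parameters in $[0,1]$. It also shows that every nearly optimal tree is a line apart from side branches that are few or short.

For $n$ uniform random consumers in a cube of dimension $d\ge2$, the error is of order $n$ under MS2. With optimal redistribution it is of order $n^{1-1/d}$ on a minimum spanning tree, and equals $(1-1/d)V\log n+O(1)$ on the best tree. A limit on the delivery time leads to a sharp asymptotic formula involving the travelling salesman constant.

Section 2 describes the model and states the main theorem. Section 3 solves the control problem without sign constraints, and Section 4 restores them. Section 5 proves the bounds for arbitrary trees, and Section 6 treats random consumers.

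## 2. Model description

### 2.1. Network and demand

A *network* $G$ is a finite tree directed away from a source $v_0$. Arc $i$ ends in the node $v_i$. The $n$ nodes without outgoing arcs are the demand nodes. All other nodes, including the source, are called inner nodes, and $\mathrm{out}(i)$ is the set of arcs leaving $v_i$.

On arc $i$ the density satisfies
$$z^{(i)}_t+\lambda_i z^{(i)}_x=0,\qquad x\in(0,1),$$
so the flux is delayed by the transit time $\tau_i=1/\lambda_i$. We call $\tau_i$ the length of the arc and put $L(G)=\sum_i\tau_i$. Instantaneous connections, $\tau_i=0$, are allowed.

Let $t_i$ be the transit time from $v_0$ to $v_i$, with $t_0=0$, and let $s_i=t_i-\tau_i$. Let $C_i$ be the set of indices of the demand nodes at or downstream of $v_i$, and put $N_i=|C_i|$. The *branch* of an arc is the network formed by this arc and everything downstream of it.

The demands are independent stationary solutions of
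$$dD^r_t=\kappa(\theta-D^r_t)\,dt+\sigma\sqrt{D^r_t(1-D^r_t)}\,dW^r_t,\qquad r\in C_0,$$
where $\kappa,\sigma>0$ and $0<\theta<1$. They generate the filtration $(\mathcal F_t)$. We use two standard facts, see [5, 11]. First, $D_t^r$ has the Beta distribution with parameters $a=2\kappa\theta/\sigma^2$ and $b=2\kappa(1-\theta)/\sigma^2$. Its mean is $\theta$ and its variance is
$$V=\frac{\sigma^2\theta(1-\theta)}{2\kappa+\sigma^2}.$$
Second, $\mathbb E[D^r_{t+s}\mid\mathcal F_t]=\theta+e^{-\kappa s}(D_t^r-\theta)$ for $s\geq0$.

### 2.2. The base error

As in [11], the controls are the inflow and the distribution parameters, and the cost is the expected squared difference between supply and demand. All controls may use the current demand information.

Units injected at different times pass each node at different times. The long-run average cost therefore splits into one problem for each injection time. By stationarity it suffices to consider injection at time $0$.

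A *strategy* consists of an $\mathcal F_0$-measurable inflow $q_0$ and an $\mathcal F_{s_k}$-measurable flux $q_k$ for every arc $k$. These are square integrable and satisfy
$$q_i=\sum_{k\in\mathrm{out}(i)}q_k\qquad\text{at every inner node }v_i.$$
A strategy is *admissible* if all fluxes are non-negative. Equivalently, $q_0\ge0$ and $q_k=\alpha_{i,k}q_i$ with distribution parameters $\alpha_{i,k}\in[0,1]$. The *base error* is
$$B(G)=\inf_{q\text{ admissible}}\ \sum_{r\in C_0}\mathbb E\big[(q_r-D^r_{t_r})^2\big].$$
The infimum over all strategies is denoted by $B_0(G)$, so that $B_0(G)\le B(G)$.

### 2.3. The design problem

Let the source $x_0$ and the consumers $x_1,\dots,x_n$ lie in a metric space $X$, whose distance is the minimal transit time. A network *connects the consumers* if its nodes can be placed in $X$ as follows: the source is at $x_0$, the $n$ demand nodes are at $x_1,\dots,x_n$, and each arc is at least as long as the distance between its ends.

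A *line* is a directed path from the source through $n$ inner nodes, called taps. Each tap is joined to one demand node by an arc of length zero.

Let $m$ be the largest number of distinct consumers that can be arranged in a sequence whose consecutive distances add up to at most $1/\kappa$. Then $1\le m\le n$.

**Theorem 2.1.** *In the above model there is a constant $K$, depending only on $\theta$ and $\sigma^2/\kappa$, such that the following holds for every metric space and all positions.*

*(a) Every network $G$ connecting the consumers satisfies*
$$B(G)\ge V\log\frac{n+m}{2m}.$$

*(b) Some line $G$ connecting the consumers satisfies*
$$B(G)\le V\log\frac nm+K.$$

*(c) Suppose that $G$ connects the consumers and $B(G)\le V(\log(n/m)+A)$. Then there is a path from the source to a demand node such that the branches $G_j$ leaving this path satisfy*
$$\sum_j\big(1-e^{-2\kappa L(G_j)}\big)\le 4A+6.$$

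Arcs of length zero are only a convenience. If they are given length $\varepsilon>0$, an admissible strategy remains admissible, and its cost converges as $\varepsilon\to0$ because the demands are bounded and continuous. Hence the infimum over networks does not change.

From now on **time is measured in units of $1/(2\kappa)$**. Thus $\kappa=1/2$, the symbol $\sigma^2$ stands for the former $\sigma^2/(2\kappa)$, and $m$ refers to sequences of length at most $2$. The values of $V$ and $B$ are unaffected. The letter $K$ denotes constants that depend only on $\theta$ and $\sigma$ and may change from line to line.

## 3. The base error without sign constraints

The forecast of the total demand behind $v_i$ is the martingale
$$F_i(t)=\sum_{r\in C_i}\mathbb E[D^r_{t_r}\mid\mathcal F_t]
=\sum_{r\in C_i}\Big(\theta+e^{-(t_r-t)/2}(D^r_t-\theta)\Big),\qquad t\le t_i. \tag{3.1}$$
By independence its variance is $VM_i(t)$, where $M_i(t)=\sum_{r\in C_i}e^{-(t_r-t)}$. We define the weight of an arc and of the network by
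$$w_k=\int_{s_k}^{t_k}\frac{M_k(t)}{N_k}\,dt\le\tau_k,\qquad H(G)=\sum_k w_k. \tag{3.2}$$
The weight of an arc depends only on its branch. Since $M_k'=M_k$, we have
$$\mathbb E\big[(F_k(t_k)-F_k(s_k))^2\big]=VN_kw_k. \tag{3.3}$$

The next lemma is the quadratic counterpart, on trees, of the pooled variance formulas in [6, 15]. Its optimal strategy is the MS3 rule of [11] in the present setting.

**Lemma 3.1.** *Every network satisfies $B_0(G)=VH(G)$. The minimum is attained by*
$$q_0=F_0(0),\qquad q_k=F_k(t_i)+\frac{N_k}{N_i}\big(q_i-F_i(t_i)\big),\quad k\in\mathrm{out}(i).$$

*Proof.* For any strategy put
$$\delta_k=\frac{q_k-F_k(s_k)}{N_k},\qquad \bar\delta_i=\frac{q_i-F_i(t_i)}{N_i}.$$
The variable $\delta_k$ is $\mathcal F_{s_k}$-measurable and hence orthogonal to the increment in (3.3). Therefore
$$N_k\mathbb E\bar\delta_k^2=N_k\mathbb E\delta_k^2+Vw_k.$$
At an inner node, flux conservation gives $\sum_{k\in\mathrm{out}(i)}N_k\delta_k=N_i\bar\delta_i$, and so
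$$\sum_{k\in\mathrm{out}(i)}N_k\delta_k^2=N_i\bar\delta_i^2+\sum_{k\in\mathrm{out}(i)}N_k(\delta_k-\bar\delta_i)^2.$$
Summing both identities over the tree, we find that the cost is
$$\sum_{r\in C_0}\mathbb E\bar\delta_r^2
=VH(G)+n\,\mathbb E\bar\delta_0^2+\sum_{i}\sum_{k\in\mathrm{out}(i)}N_k\mathbb E(\delta_k-\bar\delta_i)^2.$$
The stated strategy makes the last two terms vanish. ∎

For example, the 1-2 network with first arc $1$ and final arcs $2,3$ has
$$H=\tfrac12(1-e^{-\tau_1})(e^{-\tau_2}+e^{-\tau_3})+(1-e^{-\tau_2})+(1-e^{-\tau_3}).$$
A line whose source and taps have equal spacing $\tau$ has $H=\sum_{k=1}^n(1-e^{-k\tau})/k$.

Under MS2 all supplies are fixed at time $0$. The best choice is then $q_r=F_r(0)$, with error
$$V\sum_{r\in C_0}(1-e^{-t_r}). \tag{3.4}$$

## 4. Control strategies with non-negative distribution parameters

The strategy of Lemma 3.1 need not be admissible. We show that the sign constraints cost at most a constant factor on any tree. For lines we then obtain the correct leading constant.

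### 4.1. Arbitrary trees

Suppose that a flux $q_i\in[0,N_i]$ reaches $v_i$. Write $F_i=F_i(t_i)$ and $F_k=F_k(t_i)$ for $k\in\mathrm{out}(i)$, and set
$$q_k=\begin{cases}
\dfrac{q_i}{F_i}\,F_k,& q_i<F_i,\\[2mm]
F_k,&q_i=F_i,\\[1mm]
N_k-\dfrac{N_i-q_i}{N_i-F_i}\,(N_k-F_k),&q_i>F_i.
\end{cases}\tag{4.1}$$
A shortage is shared in proportion to the forecasts, as in proportional rationing [16]. A surplus is shared in proportion to the distances of the forecasts from the maximal demands. The rule conserves flux and gives $q_k\in[0,N_k]$.

For $q,F\in[0,N]$ we measure the imbalance by
$$\Phi_N(q,F)=\begin{cases}(F-q)^2/F,&q<F,\\0,&q=F,\\(q-F)^2/(N-F),&q>F.\end{cases}$$
Note that $0\le\Phi_N\le N$. Put $K_1=(1+\sigma^2)/(\theta^2(1-\theta)^2)$, so that $K_1V=\sigma^2/(\theta(1-\theta))$.

**Lemma 4.1.** *Let $v_i$ be an inner node and let $q_i\in[0,N_i]$ be $\mathcal F_{t_i}$-measurable. If (4.1) is used at $v_i$ and at all inner nodes downstream, then*
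$$\sum_{r\in C_i}\mathbb E(q_r-D^r_{t_r})^2\le\mathbb E\,\Phi_{N_i}(q_i,F_i(t_i))+K_1V\sum_{k\text{ downstream of }v_i}w_k.$$

*Proof.* The rule conserves $\Phi$ at each node. Indeed, if $q_i=\rho F_i<F_i$, then
$$\sum_k\Phi_{N_k}(q_k,F_k)=(1-\rho)^2\sum_kF_k=\Phi_{N_i}(q_i,F_i).$$
The surplus case follows by the symmetry $(q,F)\mapsto(N-q,N-F)$. At a demand node we have $\Phi_1(q,D)\ge(q-D)^2$. It thus suffices to show that $\mathbb E\Phi$ increases by at most $K_1Vw_k$ along arc $k$.

Write $N=N_k$. For fixed $q$, the function $\Phi_N(q,\cdot)$ is continuous on $[0,N]$ and continuously differentiable on $(0,N)$. Its second derivative is
$$\frac{2q^2}{F^3}\le\frac2F\quad\text{for }F>q,\qquad
\frac{2(N-q)^2}{(N-F)^3}\le\frac2{N-F}\quad\text{for }F<q.$$
Hence $\Phi_N(q,\cdot)-\Gamma$ is concave, where $\Gamma(F)=2F\log F+2(N-F)\log(N-F)$. As $q_k$ is $\mathcal F_{s_k}$-measurable, the conditional Jensen inequality gives
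$$\mathbb E\big[\Phi_N(q_k,F_k(t_k))-\Phi_N(q_k,F_k(s_k))\big]\le\mathbb E\big[\Gamma(F_k(t_k))-\Gamma(F_k(s_k))\big].$$

By (3.1), on every interval $[s_k,t]$ with $t<t_k$ the forecast stays in a deterministic compact subset of $(0,N)$. We apply Itô's formula there and let $t\uparrow t_k$. Since $\Gamma$ is bounded and continuous, the right-hand side equals
$$\sigma^2\int_{s_k}^{t_k}\sum_{r\in C_k}e^{-(t_r-t)}\,
\mathbb E\Big[D^r_t(1-D^r_t)\Big(\frac1{F_k(t)}+\frac1{N-F_k(t)}\Big)\Big]dt. \tag{4.2}$$

Each summand in (3.1) is a convex combination of $\theta$ and $D_t^r$, so it is at least $\theta D_t^r$. The demands at time $t$ are exchangeable and almost surely in $(0,1)$. Therefore
$$\mathbb E\,\frac{D^r_t(1-D^r_t)}{F_k(t)}\le\frac1\theta\,\mathbb E\,\frac{D_t^r}{\sum_{j\in C_k}D_t^j}=\frac1{\theta N}.$$
Symmetrically, the other term is at most $1/((1-\theta)N)$. Hence (4.2) is at most $K_1Vw_k$. ∎

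Choosing $i=0$ and $q_0=F_0(0)$, and using Lemma 3.1, we obtain a comparison that is uniform in the size and shape of the tree.

**Theorem 4.2.** *Every network satisfies $VH(G)\le B(G)\le K_1VH(G)$.*

### 4.2. Line networks

We number the taps from the end, so that the flow passes them in the order $n,n-1,\dots,1$. On the first part of the line we keep the flux per remaining consumer a martingale, an idea familiar from re-solving policies [2, 14]. On the last part we use (4.1).

**Lemma 4.3.** *Let $G$ be a line in which the transit time from tap $l$ to tap $1$ is at most $2$. Then $B(G)\le V\log(n/l)+K$.*

*Proof.* Let $Q_k$ be the flux reaching tap $k$, and let $D_k$ be the demand at this tap at the arrival time. The $D_k$ are independent and Beta distributed. Write $\mathbb E_k$ for the expectation given $D_{k+1},\dots,D_n$.

*Step 1: the strategy.* Put $Q_n=n\theta$. Let $k>l$, and suppose that $Q_k\in[0,k]$ is a function of $D_{k+1},\dots,D_n$. The interval
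$$I_k=\big[\max(0,Q_k-k+1),\ \min(1,Q_k)\big]$$
contains $Q_k/k$. Let $\Pi_k$ be the projection onto $I_k$. We deliver
$$y_k=\Pi_k(D_k+\xi_k),$$
where $\xi_k=\xi_k(Q_k)$ is the smallest number in $[-1,1]$ for which $\mathbb E_ky_k=Q_k/k$. It exists because this mean is continuous and non-decreasing in $\xi_k$, and equals the endpoints of $I_k$ at $\xi_k=\pm1$.

The remaining flux $Q_{k-1}=Q_k-y_k$ lies in $[0,k-1]$. From tap $l$ onwards we use (4.1). This defines an admissible strategy.

*Step 2: the imbalance.* Put $\varepsilon_k=Q_k/k-\theta$ for $l\le k\le n$. Then $\varepsilon_n=0$ and
$$\varepsilon_{k-1}-\varepsilon_k=\frac{Q_k/k-y_k}{k-1},\qquad k>l.$$
These are martingale increments, bounded by $1/(k-1)$. Their conditional variances are at most $V/(k-1)^2$, because $y_k$ is a 1-Lipschitz function of $D_k$. Orthogonality and Azuma's inequality give
$$\mathbb E\varepsilon_k^2\le V\Big(\frac1k+\frac1{k^2}\Big),\qquad
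\mathbb P(|\varepsilon_k|\ge x)\le2e^{-kx^2/4}. \tag{4.3}$$
With $\omega=\min(a,b)>0$, it follows that $\mathbb E|\varepsilon_k|^{2+\omega}\le Kk^{-1-\omega/2}$.

*Step 3: the taps $k>l$.* Let $\theta_*=\min(\theta,1-\theta)$. We claim that
$$\mathbb E_k(y_k-D_k)^2\le\varepsilon_k^2+K|\varepsilon_k|^{2+\omega}\qquad\text{if }k\ge2/\theta_*. \tag{4.4}$$
If $|\varepsilon_k|>\theta_*/2$, this holds because the left-hand side is at most $1$. Otherwise $1\le Q_k\le k-1$, and so $I_k=[0,1]$.

Assume $\xi_k\ge0$; the other case is symmetric. Then $y_k-D_k=\min(\xi_k,1-D_k)$. This variable has conditional mean $\varepsilon_k$ and lies between $\xi_k(1-D_k)$ and $\xi_k$. Consequently
$$\xi_k\le\frac{\varepsilon_k}{1-\theta},\qquad
\xi_k-\varepsilon_k\le\xi_k\,\mathbb E_k\mathbf 1_{\{D_k>1-\xi_k\}}\le K\xi_k^{1+\omega},$$
where the last step uses the Beta distribution. Since $\mathbb E_k(y_k-D_k)^2\le\xi_k\varepsilon_k$, we obtain (4.4).

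Each tap with $k<2/\theta_*$ costs at most $1$. By Step 2, the taps $k>l$ together cost at most
$$V\sum_{k=l+1}^n\frac1k+K\le V\log\frac nl+K.$$

*Step 4: the last $l$ taps.* Let $F$ be the forecast of their total demand when the flow reaches tap $l$. Then
$$\Phi_l(Q_l,F)\le\frac{2(Q_l-F)^2}{l\theta_*}+\frac{4(F-l\theta)^2}{l\theta_*^2}.$$
The first term suffices if $|F-l\theta|\le l\theta_*/2$. Otherwise the second term suffices, since $\Phi_l\le l$.

We have $\mathbb E(F-l\theta)^2\le Vl$, and (4.3) gives $\mathbb E(Q_l-l\theta)^2\le2Vl$. Hence $\mathbb E\Phi_l(Q_l,F)\le K$. By (3.2), the arcs downstream of tap $l$ have total weight at most $2$. Lemma 4.1 now bounds the remaining cost by $K$. ∎

*Proof of Theorem 2.1(b).* Take a sequence of $m$ consumers of length at most $2$. Let the line visit the other consumers in any order and finish with this sequence. Then apply Lemma 4.3 with $l=m$. ∎

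Finding such a sequence is an orienteering problem. It has a polynomial-time $(2+\varepsilon)$-approximation [3]. A line satisfying Theorem 2.1(b), with $K+V\log3$ in place of $K$, can therefore be computed in polynomial time.

## 5. Lower bounds for arbitrary tree networks

### 5.1. Decomposition into paths

**Lemma 5.1.** *The arcs of a network can be partitioned into directed paths, of lengths $\ell_j$, such that*
$$H(G)\ge\sum_j(1-e^{-\ell_j}).$$
*In particular,*
$$1-e^{-L(G)}\le H(G)\le L(G),\qquad \sum_k\int_{s_k}^{t_k}e^{-t}\,dt\le H(G). \tag{5.1}$$

*Proof.* Continue each arc that ends in an inner node by an outgoing arc leading to a farthest demand node. This partitions the arcs into paths that end in demand nodes.

If arc $k$ lies on the path ending in $v_r$, then $t_r=\max_{r'\in C_k}t_{r'}$. Hence $M_k(t)/N_k\ge e^{-(t_r-t)}$. Integration along each path proves the first claim.

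The bounds in terms of $L(G)$ follow from the subadditivity of $1-e^{-x}$ and from (3.2). The last inequality holds because the integral of $e^{-t}$ over an interval of length $\ell_j$ in $[0,\infty)$ is at most $1-e^{-\ell_j}$. ∎

For very short networks, (5.1) shows that $H$ is asymptotically the total length, so minimizing $B_0$ becomes the Steiner tree problem. Long networks behave differently.

### 5.2. The number of consumers a given weight can supply

Call a network *$m$-sparse* if every sequence of distinct demand nodes of length at most $2$, measured along the undirected tree, has at most $m$ members. Every network connecting the consumers is $m$-sparse, since distances along the tree dominate those in $X$. The property is inherited by subtrees.

Let $n(G)$ be the number of demand nodes of $G$, and put
$$M(G)=\sum_{r\in C_0}e^{-t_r},\qquad Z(G)=H(G)+\frac{n(G)-M(G)}m.$$
We also admit the trivial network consisting of one demand node. It has $n=M=1$ and $H=Z=0$.

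By branching, a tree can have many consumers close to its source. The next lemma shows that this always costs weight.

**Lemma 5.2.** *Every $m$-sparse network satisfies $M(G)\le m(1+H(G))$. Equivalently,*
$$1+\frac{n(G)}m\le Z(G)+2. \tag{5.2}$$

*Proof.* Let $L_t$ be the length of the part of $G$ within transit time $t$ of the source. A walk around this part has length $2L_t$ and can be cut into at most $1+L_t$ pieces of length at most $2$. Thus at most $m(1+L_t)$ demand nodes have $t_r\le t$. By Fubini's theorem and (5.1),
$$M(G)=\int_0^\infty e^{-t}\,\#\{r\in C_0:t_r\le t\}\,dt
\le m\Big(1+\sum_k\int_{s_k}^{t_k}e^{-t}dt\Big)\le m(1+H(G)).\qquad∎$$

**Theorem 5.3.** *Every $m$-sparse network satisfies*
$$Z(G)\le2\big(e^{H(G)}-1\big)\qquad\text{and}\qquad H(G)\ge\log\frac{n(G)+m}{2m}.$$

*Proof.* The second inequality follows from the first and (5.2). The first holds for the trivial network. Every $m$-sparse network is built from trivial ones by two operations, and all intermediate networks are $m$-sparse.

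*Joining branches at their sources.* Both $H$ and $Z$ add. The inequality is preserved because $e^x-1$ is superadditive on $[0,\infty)$.

*Putting an arc of length $x$ in front of the source.* Regard all quantities as functions of $x$. At $x=0$ they have their previous values. The number $n$ is constant, $M'=-M$ and $H'=M/n$. By (5.2),
$$Z'=H'+\frac Mm=\Big(1+\frac nm\Big)H'\le(Z+2)H'. \tag{5.3}$$
So $(Z+2)e^{-H}$ does not increase, and it remains at most $2$. ∎

Since $B\ge VH$, this proves Theorem 2.1(a).

### 5.3. The shape of nearly optimal networks

Joining two branches of large weight leaves a large gap in the above induction. We now quantify it.

*Proof of Theorem 2.1(c).* Start at the source and always follow an outgoing arc whose branch has the largest weight. We call the result the main path. Let $G_j$ be the branches leaving it, and put $H_j=H(G_j)$ and $S=\sum_jH_j$. Let $P_j$ be the total weight of the main path arcs downstream of the node where $G_j$ is attached.

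The branch chosen at this node has weight at least $H_j$ and at most $P_j+S-H_j$. Hence
$$H_j-P_j\le\min(H_j,S-H_j)\le S/2. \tag{5.4}$$

Build $G$ from the end of the main path towards the source. Let $P$ be the weight of the part of the main path inserted so far. The quantity $(Z+2)e^{-P}$ starts at $2$. By (5.3) it does not increase along an arc. When $G_j$ is attached, Theorem 5.3 and (5.4) show that it increases by
$$Z(G_j)e^{-P_j}\le2(e^{H_j}-1)e^{-P_j}\le2H_je^{H_j-P_j}\le2H_je^{S/2}.$$

At the end $P=H(G)-S$. Using (5.2) and $1+S\le2e^{S/4}$, we obtain
$$\frac nm\le Z(G)+2\le2e^{H(G)-S}\big(1+Se^{S/2}\big)\le4e^{H(G)-S/4}.$$
The assumption implies $H(G)\le\log(n/m)+A$. Therefore $S\le4A+4\log4\le4A+6$. Finally, $1-e^{-L(G_j)}\le H_j$ by (5.1). ∎

## 6. Randomly placed consumers

The line of Theorem 2.1 may be long, and its last consumers are served with a large delay. We now study what is lost when either quantity is limited.

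Fix $R>0$ and $d\ge2$. Let $X=[0,R]^d$ with the Euclidean distance and diameter $\Delta=R\sqrt d$. The source is fixed. The positions $x_1,x_2,\dots$ are independent and uniform in $X$, and independent of the demands. Base errors are computed for the given positions.

Let $\Lambda_n$ be the length of a shortest closed tour through $x_1,\dots,x_n$. We use two classical results.

- Almost surely $\Lambda_n\sim\beta_dR\,n^{1-1/d}$, where $\beta_d>0$ is the travelling salesman constant [1].
- Any $k$ points of $X$ lie on a closed tour of length at most $c_dR\,k^{1-1/d}$ [7].

The Appendix shows that $m$ is almost surely of order $n^{1/d}$.

**Theorem 6.1.** *Almost surely the following statements hold, where $G$ ranges over the networks connecting $x_1,\dots,x_n$.*

*(a) As $n\to\infty$,*
$$\inf_GB(G)=\Big(1-\frac1d\Big)V\log n+O(1).$$
*The same estimate holds for a suitable line of length at most $\Lambda_n+2\Delta+2$.*

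*(b) If $0<\eta<1$ and $L(G)\le(1-\eta)\Lambda_n$, then*
$$\frac{\eta V}{1+\Delta}\,\Lambda_n\le B(G)\le K_1V\Lambda_n.$$

*(c) If $h_n\to\infty$ and $h_n=o(n^{1-1/d})$, then*
$$\inf\Big\{B(G):\max_{r\in C_0}t_r\le h_n\Big\}\sim V\beta_dR\,n^{1-1/d}\,\frac{\log h_n}{h_n}.$$

*Proof.* (a) The estimate follows from Theorem 2.1 and the order of $m$. In the proof of Theorem 2.1(b), visit the first $n-m$ consumers in the order of a shortest tour. This gives the bound on the length.

(b) The upper bound follows from Theorem 4.2 and (5.1). For the lower bound, close each path of Lemma 5.1 by a straight link from its end to its start. This link has length at most
$$\min(\ell_j,\Delta)\le(1+\Delta)\frac{\ell_j}{1+\ell_j}\le(1+\Delta)(1-e^{-\ell_j}).$$
The resulting multigraph is connected and has even degrees. An Euler tour shows that
$$\Lambda_n\le L(G)+(1+\Delta)H(G).$$
Together with $B\ge VH$, this proves the claim.

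(c) Write $h=h_n$ and $\Lambda=\Lambda_n$.

*Upper bound.* Put $h'=h-2\Delta-2$. Cut a shortest tour into $\lceil\Lambda/h'\rceil$ pieces of length at most $h'$, and assign each consumer to one piece containing it. A piece with $n_j\ge1$ consumers contains a stretch of length at most $2$ with at least $n_j/h$ of them.

Supply this piece by its own line from the source. The line first visits the consumers outside the stretch in tour order and then follows the stretch. Its length is at most $h$, and by Lemma 4.3 its base error is at most $V\log h+K$. The total over all pieces is at most $(1+o(1))V\Lambda\log h/h$.

*Lower bound.* Let $G$ satisfy the delay constraint and write $H=H(G)$. We may assume that $H\le2\Lambda\log h/h=o(\Lambda)$, since otherwise there is nothing to prove. All error terms below are uniform in $G$.

Fix $\eta\in(0,1)$ and call arc $k$ *heavy* if $N_k>mh^{1-\eta}$. Predecessors of heavy arcs are heavy. Let $p$ be the number of heavy arcs with no heavy successor. Their branches have no arcs in common, so Theorem 5.3 gives
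$$H\ge p\big((1-\eta)\log h-\log2\big). \tag{6.1}$$
The heavy arcs are covered by $p$ paths from the source, each of length at most $h$.

The other arcs form branches $G_j$, attached to the source or to these paths. Together they contain all demand nodes, and each contains at most $mh^{1-\eta}$ of them. By (5.1),
$$\sum_j\min(L(G_j),1)\le2H.$$
Hence at most $2H$ of these branches are longer than $1$. They contain at most
$$2Hmh^{1-\eta}\le4\Lambda m\,h^{-\eta}\log h=o(n)$$
consumers. By [7], these consumers lie on a tour of length $o(\Lambda)$.

The remaining branches have total length at most $2H$. To visit their consumers, follow each of the $p$ paths and return straight to the source, walking around each short branch once on the way. This closed walk has length at most $p(h+\Delta)+4H$. Joining it to the previous tour costs at most $2\Delta$. Therefore
$$\Lambda\le p(h+\Delta)+o(\Lambda),$$
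and $p\ge(1-o(1))\Lambda/h$. By (6.1),
$$B(G)\ge VH\ge(1-\eta-o(1))\,V\Lambda\,\frac{\log h}h.$$
Since $\eta$ is arbitrary, the proof is complete. ∎

Frieze and Pegden [8] proved that, for every $d\ge2$, the limiting constant for the length of the minimum spanning tree is strictly smaller than $\beta_d$. For large $n$, part (b) therefore applies to minimum spanning trees and Steiner minimal trees, with demand nodes attached by arcs of length zero. The following table collects the resulting errors. Its first row follows from (3.4) and the law of large numbers.

| Network | Distribution of the flow | Total error |
|---|---|---|
| any tree | fixed at injection (MS2) | order $n$ |
| minimum spanning or Steiner tree | optimal, non-negative | order $n^{1-1/d}$ |
| best tree with delay at most $h_n$, as in (c) | optimal, non-negative | $\sim V\Lambda_n\log h_n/h_n$ |
| best tree | optimal, non-negative | $(1-1/d)V\log n+O(1)$ |

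## 7. Conclusion

For lossless trees with constant velocities and independent, identically distributed stationary Jacobi demands, the smallest base error is $V\log(n/m)$ up to an additive constant. The geometry enters only through the orienteering number $m$, and one line with explicit non-negative controls attains this value. For uniform random consumers in dimension $d\geq2$, the length of the travelling salesman tour is a threshold. A network of essentially this length achieves a logarithmic error, while any network shorter by a fixed fraction has an error of order $n^{1-1/d}$.

We have not determined the additive constant. Damping, time-dependent mean reversion levels, correlated demands and networks with cycles are not covered and remain to be studied.

## Appendix

**Lemma A.1.** *In the setting of Section 6 there are constants $c,c'>0$, depending only on $d$ and $R$, such that almost surely $cn^{1/d}\le m\le c'n^{1/d}$ for all large $n$.*

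*Proof.* Cutting a shortest tour into pieces of length at most $2$ shows that $m\ge n/(1+\Lambda_n/2)$. This gives the lower bound.

For the upper bound put $\gamma=R^{-d}\int_{\mathbb R^d}e^{-|z|}dz$. Then $\mathbb E\,e^{-\rho|x_1-y|}\le\gamma\rho^{-d}$ for all $y$ and all $\rho>0$. By Markov's inequality, a fixed sequence of $k+1$ distinct consumers has length at most $2$ with probability at most $e^{2\rho}(\gamma\rho^{-d})^k$.

Choose $\rho=(e\gamma n)^{1/d}$ and $k=\lceil2\rho+3\log n\rceil$. A union bound gives
$$\mathbb P(m>k)\le n^{k+1}e^{2\rho}(\gamma\rho^{-d})^k=ne^{2\rho-k}\le n^{-2}.$$
The Borel–Cantelli lemma completes the proof. ∎
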